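# Self-Enforcing Coordination on Learning Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users who jointly modify their data can move a platform's model in their favor. But modifications are costly and private, and everyone receives the same model, so each user would rather leave the work to others. We show that selfish users who care about future rounds can overcome this free-rider problem against *every* accurate learning algorithm, and we determine how far ahead they must look. With $n$ users and a learner of error $r$, a horizon of order $nr$ secures almost the entire benefit of coordination. The users need only private recommendations and voluntary, budget-balanced payments computed from the released model. The equilibrium is exact when modification costs do not depend on the model, and otherwise holds up to an arbitrarily small fixed tolerance. With such a tolerance, $d$ model parameters and diverse gradients, the horizon falls to $nr/d$. This is tight up to logarithmic factors, so no accurate learner obstructs coordination much better than Gaussian noise does. At the statistical error rate the threshold is $\sqrt{n/d}$: what limits collective action is the number of users per parameter.

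## 1 Introduction

A platform that learns from its users can also be steered by them. If enough workers inflate the task durations they report, for example, the model that sets their deadlines becomes more generous.

Zhu, Zrnic and Mendler-Dünner (2025) compare two ways in which a population can reason about this feedback. Selfish agents who anticipate one another reach the same equilibrium however deeply they reason. A collective that commits to a joint strategy can do better, by an amount $\mathrm B$ called the *benefit of coordination*. The commitment is taken as given. Yet a worker who quietly reports the truth avoids the cost of misreporting and still enjoys the new deadlines. Her peers see only a model trained on everyone's data. This is the free-rider problem of Olson (1965), and it puts in doubt whether selfish agents can collect $\mathrm B$ at all.

The platform has a say in the matter, because its algorithm produces the only evidence of who participated. It can add noise, ignore some users, or cover up lone deviations. It does, however, need an accurate model. We show that this requirement alone gives the users enough evidence.

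### 1.1 Our contributions

We consider $n$ selfish agents who face a learner repeatedly. Their *horizon* $T$ is the total weight they place on future rounds. An organizer sends them private recommendations, but has no funds, no access to their data and no power of enforcement. Agents may pay each other and may always refuse to pay. The learner is any algorithm whose output has mean distance at most $r$ from the population-level model.

**Theorem 1 (Informal).** *Against every learner with small error $r$, a horizon $T\gtrsim(1+nr)/\mathrm B$ supports an equilibrium in which each agent gains almost $\mathrm B$ per round. The equilibrium is exact if modification costs do not depend on the model. Otherwise, disobedience gains at most an arbitrarily small constant per round.*

The theorem needs neither convexity nor any assumption that deviations can be identified. Thus, while depth of reasoning does not help selfish agents, a long horizon can replace commitment.

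Our second result shows that larger models shorten the required horizon, and gives the best protection a platform can achieve.

**Theorem 2 (Informal).** *Suppose the model has $d$ parameters, the risk is smooth and strongly convex, and the agents' gradients are diverse. Allow an arbitrarily small constant gain from disobedience. Then, up to logarithmic factors, the critical horizon is*
$$T\asymp nr/d .$$
*Above it, the agents obtain almost all of $\mathrm B$ against every learner with error $r$. Below it, risk minimization with Gaussian noise forces them to act almost myopically.*

At the statistical rate $r\asymp\sqrt{d/n}$, the threshold is $\sqrt{n/d}$. If $d$ is a small fixed fraction of $n$, a bounded horizon therefore suffices for arbitrarily large populations.

Two further results examine the assumptions. Without any tolerance, a learner that shields participants one at a time can force the payments to grow with $n$. Without payments, agents who take turns in their roles can still coordinate in approximate equilibrium, but the critical horizon is squared.

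### 1.2 Background and related work

Strategic classification (Hardt et al., 2016) and performative prediction (Perdomo et al., 2020) describe agents who react to a model. Algorithmic collective action (Hardt et al., 2023; Gauthier et al., 2025) describes agents who steer it, usually assuming that members follow instructions. Sigg et al. (2025) study free riding in a model of a delivery platform. Solanki et al. (2025) show that private training weakens an obedient collective. Our question is whether obedience can be sustained.

In repeated games, noisy aggregate monitoring can destroy cooperation (Green, 1980). The closest result is that of Pai, Roth and Ullman (2014): if the public signal is differentially private, equilibrium play is nearly myopic up to a horizon inversely proportional to the privacy parameters. Our Theorem 6 adapts their argument to allow payments, and Theorem 5 is a converse covering all accurate learners. Known positive results take the monitoring technology as given and impose identification conditions (Fudenberg et al., 1994). Sugaya and Wolitzky (2026) link cooperation in large groups to per-capita channel capacity, with a folk theorem under such a condition. These folk theorems need no organizer or payments. We use both, and in exchange handle monitoring chosen by an adversary.

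Our agreements are mediated partnerships in the sense of Rahman and Obara (2010), who characterize by duality when incentives can be provided. We bound the size of the payments this takes. Letting some members absorb the others' payments goes back to Holmström (1982) and Legros and Matthews (1993), and secret audits appear in Rahman (2012). Reading dual variables as Markov chains is due to Hart and Schmeidler (1989). Backing voluntary payments with future surplus follows Levin (2003).

Finally, fingerprinting shows that accurate high-dimensional estimates reveal their inputs (Bun et al., 2014; Dwork et al., 2015). We use a total variation form of this principle. Its proof is close in spirit to the volume bounds of Hardt and Talwar (2010) and the isoperimetric approach to replicability of Hopkins et al. (2024).

## 2 Setup

We use a finite-population version of the model of Zhu et al. (2025). All its ingredients, including the learner, are known to the agents and the organizer.

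**Strategic agents.** There are $n\ge3$ agents. Agent $i$ has a finite set $\mathcal H_i$ of data modification strategies; no bound below depends on its size. Under $h_i\in\mathcal H_i$ she submits one independent draw from a distribution $\mathcal D_{i,h_i}$. Her peers see neither the strategy nor the draw. A *profile* $\pi=(\pi_1,\dots,\pi_n)$ consists of independent mixed strategies, and $\mathcal D_\pi$ is the average of the resulting data distributions. We write $h$ for pure profiles.

**Learning platform.** The platform aims for a model $\mathcal A(\mathcal D_\pi)\in\mathbb R^d$, abbreviated $\mathcal A(\pi)$. The main case is risk minimization, $\mathcal A(\mathcal D)=\arg\min_\theta\mathbb E_{z\sim\mathcal D}\,\ell(z,\theta)$. What the platform runs is a *learner*: an arbitrary randomized map from the $n$ submitted points to a public model $\theta$. It may treat agents unequally. Let $P_\pi$ be the law of its output under $\pi$. The learner is *$r$-accurate*, for $r>0$, if
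$$\mathbb E_{\theta\sim P_\pi}\|\theta-\mathcal A(\pi)\|\le r\qquad\text{for every profile }\pi .$$

**Population utility.** Agent $i$ has utility $u_i(h_i,\theta)\in[0,1]$, net of modification costs and extended linearly to mixed strategies. A committed collective attains
$$U^\sharp=\sup_\pi U(\pi),\qquad U(\pi)=\frac1n\sum_iu_i(\pi_i,\mathcal A(\pi)).$$
For the selfish benchmark, fix a Nash equilibrium $\pi^*$ of the one-round game with payoffs $V_i(h)=\int u_i(h_i,\theta)\,dP_h$. This is the finite-population counterpart of a performatively stable point. Put $U^*=\frac1n\sum_iV_i(\pi^*)$ and $\mathrm B=U^\sharp-U^*$.

**Assumption 1 (Regularity).**

(a) $u_i(h_i,\theta)=v_i(\theta)+w_i(h_i,\theta)$, where $v_i\in[0,1]$, the average $\frac1n\sum_iv_i$ is $1$-Lipschitz, and each $w_i(h_i,\cdot)$ is $\lambda$-Lipschitz.

(b) If $\pi$ and $\pi'$ differ for $k$ agents, then $\|\mathcal A(\pi)-\mathcal A(\pi')\|\le L\sqrt{k/n}$.

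The case $\lambda=0$ describes costly label changes. The case $\lambda>0$ includes gaming a classifier through one's features.

**Equilibria over time.** Agents discount by $\delta\in(0,1)$, and their horizon is $T=\delta/(1-\delta)$. Each round has four steps.

1. The organizer draws a profile $h$ and tells agent $i$ only $h_i$.
2. Agents choose strategies, and the learner releases a model trained on that round's data.
3. The organizer publishes the recommended profile $h$.
4. Agents make voluntary public transfers to each other, which add to utility.

A *public $\zeta$-equilibrium* prescribes a recommendation distribution and uniformly bounded transfers as functions of the public history. After every such history, no agent may gain more than $\zeta$ in expectation by disobeying in the current round, which has weight one. Nor may she gain anything by changing her present or future transfers. For $\zeta=0$ this is an exact equilibrium, by the one-shot deviation principle.

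## 3 Self-enforcing coordination

We first ask how large payments must be to make a single round work.

**Definition 1 (Agreement).** An *agreement* is a distribution $\mu$ of recommended profiles together with measurable payments $\tau_i(h,\theta)$ satisfying $\sum_i\tau_i=0$. Its *value* is $\frac1n\sum_i\mathbb E_\mu V_i(h)$, and its *stake* is $\sup_{i,h,\theta}|\tau_i(h,\theta)|$. For $\varphi:\mathcal H_i\to\mathcal H_i$, let
$$G_i(\varphi)=\mathbb E_{h\sim\mu}\Big[\int\big(u_i(\varphi(h_i),\theta)+\tau_i(h,\theta)\big)\,dP_{\varphi(h_i),h_{-i}}-\int\big(u_i(h_i,\theta)+\tau_i(h,\theta)\big)\,dP_h\Big].$$
The agreement is *$\zeta$-obedient* if $G_i(\varphi)\le\zeta$ for all $i$ and $\varphi$.

An agent pays voluntarily if the survival of the collective is worth more to her than the bill.

**Proposition 3 (From stakes to horizons).** *Suppose a $\zeta$-obedient agreement has stake $S$ and value $W>U^*$. If $T\ge(2S+2)/(W-U^*)$, there is a public $\zeta$-equilibrium in which each agent $i$ receives $V_i(\pi^*)+W-U^*$ per round in expectation.*

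Our first main result bounds the stake using accuracy alone. All proofs are in Appendix A.

**Theorem 4 (Coordination against any accurate learner).** *Let Assumption 1 hold and let $\epsilon,\zeta\in(0,1)$. There is a constant $C=C(\epsilon,\zeta,\lambda,L)$ with the following property. If $n\ge C$ and $r\le1/C$, every $r$-accurate learner admits a $\zeta$-obedient agreement with value at least $U^\sharp-\epsilon$ and stake at most*
$$S=C(1+nr).$$
*If $\lambda=0$, the statement also holds with $\zeta=0$.*

**Corollary 1.** *In the setting of Theorem 4, let $\epsilon\le\mathrm B/2$ and $T\ge4(S+1)/\mathrm B$. Then some public $\zeta$-equilibrium gives every agent at least $\mathrm B-\epsilon$ more per round than the selfish equilibrium.*

The proof treats a dual obstruction to obedience as a process in which agents gradually abandon the collective strategy. As long as the model stays put, this does no harm. To move the model a distance $x\gg r$, the process must move the learner's output law through total variation length of order $x/r$, and payments can penalize that movement. A small group of *underwriters* takes the other side of all payments. They are assigned strategies that the process leaves unchanged.

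## 4 Large models

Theorem 4 monitors the population as a whole. In a large model, different agents push the parameters in different directions, which makes individual monitoring possible.

**Assumption 2 (Diverse gradients).** We have $d\le n$, and $\mathcal A$ is risk minimization over $\mathbb R^d$ with finite risks. Every empirical risk is $\gamma$-strongly convex and $\beta$-smooth. Any two points $z,z'$ that one agent can submit satisfy $\|\nabla\ell(z,\theta)-\nabla\ell(z',\theta)\|^2\le d$ for all $\theta$.

For any two profiles $\pi,\pi'$, let $g_i(\theta)=\mathbb E_{\pi_i'}\nabla\ell(z,\theta)-\mathbb E_{\pi_i}\nabla\ell(z,\theta)$. For all $\theta,\theta'$ in the range of $\mathcal A$, and with $g^{\otimes2}=gg^\top$:

(a) $\frac1n\sum_ig_i(\theta)^{\otimes2}\preceq I$ and $\frac1n\sum_i(g_i(\theta)-g_i(\theta'))^{\otimes2}\preceq\beta^2\|\theta-\theta'\|^2I$;

(b) $\frac1n\sum_i\|g_i(\theta)\|^2\ge\frac d\kappa\big\|\frac1n\sum_ig_i(\theta)\big\|^2$.

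Part (b) says that the gradient diversity of the changes, in the sense of Yin et al. (2018), is large. Part (a) gives
$$\Big\|\frac1n\sum_ic_ig_i(\theta)\Big\|^2\le\frac1n\sum_ic_i^2\qquad\text{for all }c\in\mathbb R^n,\tag{1}$$
and hence Assumption 1(b) with $L=1/\gamma$.

**Example 1 (Label modifications).** Agent $i$ has known features $x_i$ and a private label in $[0,1]$, which she can change at a cost. Suppose $d/\kappa\le\|x_i\|^2\le d$ and $\frac1n\sum_ix_ix_i^\top\preceq I$. Let
$$\ell((x,y),\theta)=b(\langle x,\theta\rangle)-y\langle x,\theta\rangle+\tfrac\gamma2\|\theta\|^2,\qquad0\le b''\le1,$$
which covers ridge and regularized logistic regression. Then $g_i=c_ix_i$ with constants $|c_i|\le1$, and
$$\Big\|\frac1n\sum_ig_i\Big\|^2\le\frac1n\sum_ic_i^2\le\frac\kappa{dn}\sum_i\|g_i\|^2 .$$
So Assumption 2 holds with $\beta=1+\gamma$. If each $v_i$ is a $1$-Lipschitz function of the agent's own score $\langle x_i,\theta\rangle$, Assumption 1 holds with $\lambda=0$.

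**Theorem 5 (Large models lower the stake).** *Let Assumptions 1 and 2 hold and let $\epsilon,\zeta\in(0,1)$. There is a constant $C=C(\epsilon,\zeta,\lambda,\beta,\gamma,\kappa)$ with the following property. If $n\ge C$ and $r\sqrt{\log(2n/d)}\le1/C$, every $r$-accurate learner admits a $\zeta$-obedient agreement with value at least $U^\sharp-\epsilon$ and stake at most*
$$S=C\Big(1+\frac{nr}d\sqrt{\log(2n/d)}\Big).$$
*Corollary 1 holds with this value of $S$.*

For intuition, take ridge regression with isotropic noise. Changing one label moves the agent's own score by about $d/n$, against noise of size $r$. A bet of size $nr/d$ on that score should therefore cover a constant cost.

This simple scheme fails against a hostile learner, which can recognize the collective strategy and repair any lone deviation at almost no loss of accuracy. The proof instead lets the organizer secretly vary its recommendations in order $d$ directions. An accurate learner has to follow these variations, and in doing so it reveals individual behavior.

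## 5 Limits of coordination

### 5.1 Noise as a defense

To measure departure from myopic behavior, define the *regret* of a recommendation distribution:
$$\mathrm{Reg}(\mu)=\frac1n\sum_i\max_\varphi\;\mathbb E_{h\sim\mu}\int\big(u_i(\varphi(h_i),\theta)-u_i(h_i,\theta)\big)\,dP_h .$$
It vanishes when agents best-respond to the model they expect, treating that model as fixed.

**Theorem 6 (Gaussian noise).** *Let Assumption 2 hold and let $r\ge\frac2\gamma\sqrt{d/n}$. The learner that adds $\mathcal N(0,\frac{r^2}{4d}I)$ noise to the empirical risk minimizer is $r$-accurate. Put $\Delta=2d/(\gamma nr)$. Against this learner:*

*(a) Every $\zeta$-obedient agreement with stake $S$ has $\mathrm{Reg}\le\zeta+(1+S)\Delta$.*

*(b) Every public $\zeta$-equilibrium has $\mathrm{Reg}\le\zeta+3(1+T)\Delta\sqrt{\log n}$ after every history.*

Suppose that in Example 1 every modification costs at least $c>0$. Then the expected fraction of agents who modify their data is at most $\mathrm{Reg}/c$, so small regret means that the collective has failed. When $\mathrm B$ is bounded away from zero and $\epsilon,\zeta$ are small, the critical horizon against the platform's best learner thus lies between constant multiples of
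$$\frac{nr}{d\sqrt{\log n}}\qquad\text{and}\qquad\frac{nr}d\sqrt{\log(2n/d)} .$$

Such instances exist in every dimension. Take as features the first $d$ columns of an $n\times n$ Hadamard matrix whose first column is all ones, and use ridge regression with $\gamma=1$. Let $h_i\in\{0,1\}$ be the reported label. Let $u_i$ be the first coordinate of $\theta$, clipped to $[0,\frac12]$, plus $(1-h_i)/4$. Then $U^\sharp=\frac12$. For small $r$, reporting $0$ is dominant against any $r$-accurate learner, so $\mathrm B\ge\frac14-r$. The case $d=1$ also shows that the stake in Theorem 4 has the optimal order.

### 5.2 Unraveling agents who have no tolerance

Theorem 5 needs $\zeta>0$ even when $\lambda=0$. The reason is a ranking argument, reminiscent of Winter (2004), that the platform can turn against the collective.

**Proposition 7.** *In Example 1, let each agent either report $0$ for free or report $1$ at cost $c$. Let $r\ge\frac2\gamma\sqrt{d/n}$ and $m=\lfloor\gamma^2r^2n/4\rfloor$. There is an $r$-accurate learner against which every $0$-obedient agreement with stake $S<(cm-1)/2$ always recommends $0$ to everyone.*

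Fix a small $r$ and take $d=m$. Exact obedience then requires a stake of order $n$, matching Theorem 4. With a fixed tolerance $\zeta>0$, and $r$ small enough for that tolerance, Theorem 5 gives a stake independent of $n$.

### 5.3 Coordination without payments

Suppose transfers are impossible, and the $n$ roles are reassigned each round by a public, uniformly random permutation. Identical agents facing an anonymous learner can always arrange this. A recommendation rule is an *$\epsilon$-Nash equilibrium* if no individual can raise her normalized expected utility $(1-\delta)\sum_{t\ge1}\delta^{t-1}\mathbb Eu_t$ by more than $\epsilon$ through disobedience.

**Proposition 8.** *(a) Suppose a $\zeta$-obedient agreement has value $W\ge U^*$ and stake at most $S$, where $S\ge1$. If $\epsilon\in(0,1)$ and $T\ge2S^2\epsilon^{-2}\log(n/\epsilon)$, some $(\zeta+3\epsilon)$-Nash equilibrium gives everyone at least $W-\epsilon$.*

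*(b) Against the learner of Theorem 6, every $\zeta$-Nash equilibrium has normalized discounted expected regret at most $\zeta+\frac\Delta2\sqrt{1+T}$.*

Together with Theorem 5, this places the critical horizon without payments at $(nr/d)^2$, up to logarithmic factors.

## 6 Conclusion

Alignment between the learner and its users governs how large the benefit of coordination is. Whether selfish users can collect it depends on their horizon and on the accuracy and dimension of the model. A learner that follows its population closely also supplies the evidence needed to discipline free riders.

Our results establish the existence of equilibria for a known learner that retrains from scratch. They do not give an efficient algorithm for finding the agreement, and they rely on a trusted source of private recommendations. Removing that source, treating learners with memory, and closing the logarithmic gaps remain open.

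## A Proofs

Mixed strategies are row vectors. We extend $P_\pi$, $V_i(\pi)$ and $u_i(\pi_i,\theta)$ multilinearly to signed vectors. All the resulting measures have densities with respect to $\nu=\sum_hP_h$. For such a measure $M$, we write $\|M\|_1$ for the $L^1(\nu)$ norm of its density and $\operatorname{sign}M$ for the sign of that density.

### A.1 Auxiliary results

**Lemma 9 (Duality).** *Fix $S,\zeta\ge0$ and $W$. Suppose that for all multipliers $m_{i,\varphi}\ge0$, some agreement with stake at most $S$ satisfies*
$$\mathcal L:=\text{value}+\frac1n\sum_{i,\varphi}m_{i,\varphi}\big(\zeta-G_i(\varphi)\big)\ge W .$$
*Then there is a $\zeta$-obedient agreement with stake at most $S$ and value at least $W$.*

*Proof.* Parametrize agreements by $\mu$ and $t_i(h,\cdot)=\mu(h)\tau_i(h,\cdot)\in L^\infty(\nu)$. The constraints $|t_i(h,\cdot)|\le S\mu(h)$ and $\sum_it_i=0$ define a convex, weak-$*$ compact set. The value and the gains are linear and continuous on it. Hence the vectors $\big(\text{value}-W,\ ((\zeta-G_i(\varphi))/n)_{i,\varphi}\big)$ form a compact convex set in finite dimension.

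If this set misses the nonnegative orthant, some nonnegative vector $(m_0,m)$ has strictly negative inner product with all its points. By compactness this remains true after slightly increasing $m_0$. Dividing by $m_0>0$ contradicts the hypothesis. ∎

The next lemma uses two classical facts.

- *The anisotropic Sobolev inequality* (due to Gromov; see Cordero-Erausquin et al., 2004). Let $K\subset\mathbb R^k$ be a symmetric convex body of volume $|K|$, and put $\|x\|_*=\max_{p\in K}\langle x,p\rangle$. Every compactly supported Lipschitz function $F$ satisfies $\int\|\nabla F\|_*\ge k|K|^{1/k}\|F\|_{L^{k/(k-1)}}$, with the sup norm when $k=1$.
- *Šidák's inequality* (1967). A centered Gaussian vector $Z$ satisfies $\Pr(\max_i|Z_i|\le\omega)\ge\prod_i\Pr(|Z_i|\le\omega)$.

**Lemma 10 (Tracing).** *Let $g_1,\dots,g_n$ span $\mathbb R^k$, with $\|g_i\|^2\le d$. For $\omega\in(0,\frac14]$ let*
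$$K=\{p\in\mathbb R^k:\max_i|\langle g_i,p\rangle|\le\omega\},\qquad q_i(p)=\tfrac12+\langle g_i,p\rangle .$$
*Let $(M_q)_{q\in[0,1]^n}$ be probability measures on $\mathbb R^d$, dominated by $\nu$ and affine in each $q_i$, with partial derivatives $\partial_iM_q$. Suppose a continuous map $\vartheta:K\to\mathbb R^d$ satisfies, for all $p,p'\in K$,*
$$\|p-p'\|\le A\|\vartheta(p)-\vartheta(p')\|,\qquad\mathbb E_{\theta\sim M_{q(p)}}\|\theta-\vartheta(p)\|\le r .$$
*If $X:=\frac\omega{28Ar}\sqrt{\frac k{d\log(2n/k)}}\ge8$, then $\sum_i\|\partial_iM_{q(p)}\|_1\ge kX$ for some $p\in K$.*

*Proof.* We first bound $|K|$, following Gluskin (1989). Let $Z\sim\mathcal N(0,s^2I_k)$ with $s^2=\omega^2/(2d\log(2n/k))$. Then $\Pr(|\langle g_i,Z\rangle|>\omega)\le k/(2n)\le\frac12$. Šidák's inequality gives $\Pr(Z\in K)\ge(1-\frac k{2n})^n\ge e^{-k}$, so $|K|\ge e^{-k}(2\pi s^2)^{k/2}$.

For each $\theta$, the set $N_\theta=\{p\in K:\|\theta-\vartheta(p)\|\le2r\}$ has diameter at most $4Ar$. The unit ball has volume at most $(2\pi e/k)^{k/2}$. Therefore
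$$|K|^{1/k}\ge\frac{s\sqrt k}{4Ar\,e^{3/2}}\,|N_\theta|^{1/k}\ge X|N_\theta|^{1/k}.\tag{2}$$

Let $\|\cdot\|_K$ be the norm with unit ball $K$. The function $f(p)=(k+1)(1-\|p\|_K)_+/|K|$ is a probability density with $\int\|\nabla f\|_*=k+1$. Put $F_\theta(p)=f(p)\,\frac{dM_{q(p)}}{d\nu}(\theta)$. The second factor is a polynomial in $p$, so $F_\theta$ is Lipschitz. The Sobolev inequality, Hölder's inequality and (2) give
$$\int\|\nabla F_\theta\|_*\,dp\ge kX\int_{N_\theta}F_\theta\,dp .$$

Integrate over $\theta$ with respect to $\nu$. By Markov's inequality the right side becomes at least $kX/2$. On the left, use the product rule, the identity $\nabla_pM_{q(p)}=\sum_ig_i\,\partial_iM_{q(p)}$, and $\|g_i\|_*\le\omega$. This yields
$$k+1+\omega\int f(p)\sum_i\|\partial_iM_{q(p)}\|_1\,dp\ge kX/2 .$$
Since $k+1\le kX/4$ and $\omega\le\frac14$, the integral is at least $kX$. ∎

### A.2 Proof of Proposition 3

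Add to $\tau_i$ the constant $V_i(\pi^*)+W-U^*-\mathbb EV_i(h)-\mathbb E\tau_i$, with expectations taken under obedience. These constants sum to zero, are at most $S+2$ in absolute value, and leave the gains $G_i$ unchanged.

Use the resulting agreement in every round, with debtors paying their net debts to creditors. After any departure from the prescribed transfers, recommend $\pi^*$ forever and prescribe no transfers. That continuation is an equilibrium.

Before such a departure, changing one's transfers saves at most $2S+2$ and loses $T(W-U^*)$. Paying is thus optimal after every $(h,\theta)$. The continuation then does not depend on $(h,\theta)$, so disobeying a recommendation gains at most $\zeta$. ∎

### A.3 A reduction common to Theorems 4 and 5

Since $\epsilon$ is arbitrary, it suffices to reach value $W=U(\pi^\sharp)-\epsilon$ for an arbitrary profile $\pi^\sharp$. Fix multipliers as in Lemma 9. We must find an agreement with the stated stake and $\mathcal L\ge W$.

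**Markov generators.** Let $E_\varphi$ be the stochastic matrix of the map $\varphi$, and put
$$Q_i=\sum_\varphi m_{i,\varphi}(E_\varphi-I),\qquad R_i=\sum_\varphi m_{i,\varphi}.$$
Then $Q_i$ generates a Markov chain on $\mathcal H_i$. It has a stationary distribution, and both $e^{tQ_i}$ and $(I-Q_i)^{-1}$ are stochastic matrices. Also $\|\pi_iQ_i\|_1\le2R_i$ for every mixed strategy $\pi_i$.

If recommendations are drawn from a profile $\pi$ and payments depend only on $\theta$, Definition 1 gives
$$\mathcal L=\frac1n\sum_i\Big[\zeta R_i+V_i(\pi_i-\pi_iQ_i,\pi_{-i})-\int\tau_i\,dP_{\pi_iQ_i,\pi_{-i}}\Big].\tag{3}$$
We may also let $\pi$ and $\tau$ depend on a secret random seed with finitely many values. Replacing each payment by its conditional expectation over the seed given $h$ produces an agreement with no larger stake. Its Lagrangian is the expectation of (3).

**Underwriters.** Choose $\eta>0$ with $2\eta+(1+\lambda)L\sqrt{2\eta}\le\epsilon/2$, and take $n\ge1/\eta$. Let $J$ consist of the $\lceil\eta n\rceil\le2\eta n$ agents with the largest $R_i$. Each of them is always assigned a fixed stationary distribution of her chain. Her payment then drops out of (3). We can therefore choose payments outside $J$ freely and split their negative sum equally within $J$. This multiplies the bound on the payments by at most $1/\eta$.

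Let $\pi^0$ be $\pi^\sharp$ with these stationary distributions substituted on $J$, and let $\theta_0=\mathcal A(\pi^0)$. Assumption 1 and the choice of $\eta$ give $U(\pi^0)\ge U(\pi^\sharp)-\epsilon/2$. It remains to achieve
$$\mathcal L\ge U(\pi^0)-\epsilon/2.\tag{4}$$

**Bounded rates.** If $\zeta>0$, put $R=1/(\eta\zeta)$. Suppose some $i\notin J$ has $R_i>R$. Then so does every member of $J$. Assigning everyone a stationary distribution and making no payments gives $\mathcal L\ge\zeta\eta R=1$, which proves (4). So for $\zeta>0$ we may assume $R_i\le R$ outside $J$. Put $\Gamma=1+\lambda(1+2R)$ if $\lambda>0$, and $\Gamma=1$ if $\lambda=0$.

**A basic estimate.** Let $\pi$ agree with $\pi^0$ on $J$. For a bounded function $\psi$, pay $\tau_i=-v_i-\psi$ outside $J$. Write $\rho_i=\pi_i-\pi_iQ_i$, a signed vector of total mass one. The $i$th bracket in (3) equals
$$\zeta R_i+\int v_i\,dP_\pi+\sum_{h_i}\rho_i(h_i)\int w_i(h_i,\theta)\,dP_{h_i,\pi_{-i}}+\int\psi\,dP_{\pi_iQ_i,\pi_{-i}} .$$
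Under $P_\pi$ and under each $P_{h_i,\pi_{-i}}$, the mean distance from $\theta$ to $\theta_0$ is at most $r+L/\sqrt n+\|\mathcal A(\pi)-\theta_0\|$. When $\lambda>0$ we have $\|\rho_i\|_1\le1+2R$. When $\lambda=0$, $w_i$ does not depend on $\theta$ and no bound on $\rho_i$ is needed. In both cases Assumption 1 gives
$$\mathcal L\ge\frac1n\sum_iu_i(\rho_i,\theta_0)-\Gamma\Big(r+\frac L{\sqrt n}+\|\mathcal A(\pi)-\theta_0\|\Big)+\frac1n\sum_i\int\psi\,dP_{\pi_iQ_i,\pi_{-i}} .\tag{5}$$

### A.4 Proof of Theorem 4

Run the chains: $\pi_i(t)=\pi_i^0e^{tQ_i}$. The underwriters do not move. Write $P_t=P_{\pi(t)}$, so that
$$\dot P_t=\sum_iP_{\pi_i(t)Q_i,\,\pi_{-i}(t)} .$$
Let $\Lambda(t)=\int_0^t\|\dot P_s\|_1\,ds$. Its derivative is continuous and bounded.

By Markov's inequality, $P_t$ gives mass at least $\frac34$ to the ball of radius $4r$ around $\mathcal A(\pi(t))$. If two such balls are disjoint, the corresponding laws are at $L^1$ distance at least $1$. Hence $\|P_s-P_t\|_1<1$ implies $\|\mathcal A(\pi(s))-\mathcal A(\pi(t))\|\le8r$. Divide $[0,t]$ into $\lfloor\Lambda(t)\rfloor+1$ intervals, on each of which $\Lambda$ increases by less than one. This shows that
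$$\|\mathcal A(\pi(t))-\theta_0\|\le8r\,(1+\Lambda(t)).$$

Apply (5) to $\pi(t)$ with $\psi=8\Gamma nr\operatorname{sign}\dot P_t$, and put $f(t)=\frac1n\sum_iu_i(\pi_i(t),\theta_0)$. The resulting Lagrangian satisfies
$$\mathcal L_t\ge\big(f(t)-f'(t)\big)-8\Gamma r\big(\Lambda(t)-\Lambda'(t)\big)-\Gamma\big(9r+L/\sqrt n\big).$$
Integration by parts gives
$$\int_0^\infty e^{-t}(f-f')\,dt=f(0)=U(\pi^0),\qquad\int_0^\infty e^{-t}(\Lambda-\Lambda')\,dt=\Lambda(0)=0 .$$
So some $t$ has $\mathcal L_t\ge U(\pi^0)-\Gamma(9r+L/\sqrt n)$. For $C$ large enough, this proves (4). The stake is at most $(1+8\Gamma nr)/\eta$. When $\lambda=0$, no step required $\zeta>0$. ∎

Corollary 1 follows from Proposition 3, because the agreement's value exceeds $U^*$ by at least $\mathrm B-\epsilon\ge\mathrm B/2$.

### A.5 Proof of Theorem 5

We continue from Section A.3, with $L=1/\gamma$. Put $\pi_i^1=\pi_i^0(I-Q_i)^{-1}$, so that
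$$\pi_i^1Q_i=\pi_i^1-\pi_i^0.\tag{6}$$
On $J$ we have $\pi_i^1=\pi_i^0$. For $q\in[0,1]^n$, let $\pi[q]$ have components $(1-q_i)\pi_i^0+q_i\pi_i^1$.

Let $\theta_c=\mathcal A(\pi[\frac12,\dots,\frac12])$. Let $g_i(\cdot)$ be the gradient changes of Assumption 2 for the pair $(\pi^0,\pi^1)$, and write $g_i=g_i(\theta_c)$. The risk of $\pi[q]$ has gradient $\frac1n\sum_i(q_i-\frac12)g_i$ at $\theta_c$. Strong convexity gives
$$\|\mathcal A(\pi[q])-\theta_c\|\le\frac1\gamma\Big\|\frac1n\sum_i(q_i-\tfrac12)g_i\Big\|.\tag{7}$$
Put $\alpha=\gamma\epsilon/(4\Gamma)$.

**Case 1: $\|\frac1n\sum_ig_i\|\le\alpha$.** Two applications of (7) give $\|\mathcal A(\pi^1)-\theta_0\|\le\alpha/\gamma$. Apply (5) to $\pi^1$ with $\psi=0$. By (6) we have $\rho_i=\pi_i^0$, so
$$\mathcal L\ge U(\pi^0)-\epsilon/4-\Gamma(r+L/\sqrt n).$$
For large $C$ this proves (4), with stake at most $1/\eta$.

**Case 2: $\|\frac1n\sum_ig_i\|>\alpha$.** We construct an audit in three steps.

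*Many directions.* Put $\mathbf G=\frac1n\sum_ig_ig_i^\top$ and $a=\alpha^2/(2\kappa)$. By Assumption 2, $\mathbf G\preceq I$ and $\operatorname{tr}\mathbf G\ge2ad$. Let $E$ be the span of the eigenvectors with eigenvalue at least $a$, and let $k=\dim E$. Then $2ad\le k+ad$, so $k\ge ad$.

Set $\omega=\min\{\frac14,\frac{a\gamma}{2\beta}\}$. Define $K\subset E$ and $q(p)$ as in Lemma 10, using the projections of the $g_i$ onto $E$, which span $E$. Let $\vartheta(p)=\mathcal A(\pi[q(p)])$. This map is continuous by strong convexity. By (7) and (1), $\|\vartheta(p)-\theta_c\|\le\omega/\gamma$ on $K$.

*The model follows these directions.* Take $p,p'\in K$. The risk of $\pi[q(p')]$ has zero gradient at $\vartheta(p')$. So the gradient of the risk of $\pi[q(p)]$ at that point is
$$\frac1n\sum_i\langle g_i,p-p'\rangle\,g_i(\vartheta(p'))=\mathbf G(p-p')+\frac1n\sum_i\langle g_i,p-p'\rangle\big(g_i(\vartheta(p'))-g_i\big).$$
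The first term has norm at least $a\|p-p'\|$. By Assumption 2(a) and Cauchy–Schwarz, the second has norm at most $(\beta\omega/\gamma)\|p-p'\|\le\frac a2\|p-p'\|$. By smoothness, the whole gradient has norm at most $\beta\|\vartheta(p)-\vartheta(p')\|$. Hence
$$\|p-p'\|\le\frac{2\beta}a\|\vartheta(p)-\vartheta(p')\| .$$

Apply Lemma 10 with $M_q=P_{\pi[q]}$ and $A=2\beta/a$. Since $ad\le k\le d\le n$, we have $X\ge c_1/(r\sqrt{\log(2n/d)})$ for a constant $c_1=c_1(a,\beta,\gamma)>0$. Thus $X\ge8$ for large $C$, and some $q\in[\frac14,\frac34]^n$ satisfies
$$\sum_i\|\partial_iM_q\|_1\ge D:=\frac{ac_1d}{r\sqrt{\log(2n/d)}} .$$

*The audit.* As the secret seed, draw independent bits $\xi_i\sim\mathrm{Bernoulli}(q_i)$, and recommend from $\pi[\xi]$. Outside $J$, pay
$$\tau_i=-s\,\xi_i\operatorname{sign}\partial_iM_q,\qquad s=4n(R+1)/D .$$
By (6), $\partial_iM_q=P_{\pi_i^1Q_i,\,\pi[q]_{-i}}$, which vanishes for $i\in J$. By independence of the bits, the payment term of agent $i$ contributes $sq_i\|\partial_iM_q\|_1$ in expectation to her bracket in (3). Her utility term is at least $-R$, since $V_i\in[0,1]$ on pure profiles. Therefore
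$$\mathcal L\ge-R+\frac{sD}{4n}=1 .$$
This proves (4) with stake at most $s/\eta$.

In both cases the stake obeys the stated bound, which does not depend on the multipliers. Lemma 9 gives the agreement, and Proposition 3 gives the horizon. ∎

### A.6 Proof of Theorem 6

Let $\hat\theta$ be the empirical risk minimizer. Strong convexity gives $\gamma\|\hat\theta-\mathcal A(\pi)\|\le\|\frac1n\sum_i\nabla\ell(z_i,\mathcal A(\pi))\|$. The average on the right has mean zero, and its terms are independent with variance at most $d$. So $\mathbb E\|\hat\theta-\mathcal A(\pi)\|\le\sqrt{d/n}/\gamma\le r/2$. The noise has mean norm at most $r/2$, which proves accuracy.

Changing one data point moves $\hat\theta$ by at most $\sqrt d/(\gamma n)$, which is $\Delta$ noise standard deviations. Thus $P_h$ and $P_{\varphi(h_i),h_{-i}}$ are mixtures, with common weights, of pairs of Gaussians at most $\Delta$ standard deviations apart. By convexity their relative entropy is at most $\Delta^2/2$. By Pinsker's inequality their total variation distance is at most $\Delta/2$.

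Choose for each agent a map $\varphi_i$ attaining her regret, and put $F_i=u_i(\varphi_i(h_i),\cdot)+\tau_i(h,\cdot)$. The inequalities $G_i(\varphi_i)\le\zeta$ give
$$\mathrm{Reg}(\mu)\le\zeta+\frac1n\sum_i\mathbb E_{h\sim\mu}\int F_i\,d\big(P_h-P_{\varphi_i(h_i),h_{-i}}\big).\tag{8}$$

(a) The range of $F_i$ has length at most $1+2S$, so each integral is at most $(1+2S)\Delta/2$.

(b) We may assume $\Delta\le1$, since regret is at most one. Fix a public history, and let $\tau_i(h,\theta)$ be agent $i$'s net transfer plus her discounted future payoff. She can stop paying forever, so $\tau_i\ge0$. Transfers cancel, so $\sum_i\tau_i\le nT$. The equilibrium condition gives (8) for these $\tau_i$, with $F_i\ge0$ and $\sum_iF_i\le n(1+T)$.

Consider Gaussians $P,P'$ that are $x\le\Delta$ standard deviations apart. Then $dP'/dP=e^{-xZ-x^2/2}\ge1-xZ-x^2/2$, where $Z$ is standard normal under $P$. For $z=\sqrt{2\log n}$ we have $\mathbb E(Z-z)_+\le1/n$. Hence
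$$\int F_i\,d(P-P')\le\Delta\big(\tfrac12+z\big)\int F_i\,dP+\Delta(1+T).$$
Average over the mixture, over $h$ and over $i$. This bounds the last term of (8) by $\Delta(1+T)(\frac32+z)\le3\Delta(1+T)\sqrt{\log n}$. ∎

### A.7 Proof of Proposition 7

The learner draws $j$ uniformly from $\{1,\dots,m\}$. Among the agents who report $1$, it resets the labels of the $j$ with the largest indices to $0$, or of all of them if there are fewer. It then minimizes the empirical risk. Resetting moves the minimizer by at most $\sqrt{m/n}/\gamma\le r/2$. With the sampling bound of Section A.6, the learner is $r$-accurate.

Let $i$ be the largest index that is recommended $1$ with positive probability. Fix a profile in the support with $h_i=1$, and let $N$ be the number of other agents reporting $1$. All of them precede $i$. If she obeys, the learner retains the first $(N+1-j)_+$ of their reports of $1$ and erases hers. If she reports $0$, it retains the first $(N-j)_+$.

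These two laws have total variation distance at most $1/m$. Always reporting $0$ therefore gains at least $\mu(h_i=1)\,(c-(1+2S)/m)>0$, contradicting obedience. ∎

### A.8 Proof of Proposition 8

(a) We use a review strategy in the spirit of Radner (1985). The organizer runs the agreement but only records the payments. For a given individual, let $\tau^{(t)}$ be her recorded payment in round $t$, and let $Y_t=\sum_{s\le t}\delta^{s-1}\tau^{(s)}$. Let $N$ be the first round in which someone's balance falls below $-\epsilon(1+T)$. After round $N$, the organizer recommends $\pi^*$ forever.

Roles are uniform and payments sum to zero, so under obedience each balance is a martingale up to round $N$. The maximal Azuma–Hoeffding inequality gives
$$\Pr(N<\infty)\le n\exp\big(-\epsilon^2(1+T)/(2S^2)\big)\le\epsilon .$$
Obedience therefore yields at least $W-\epsilon$.

Under any unilateral deviation, the conditional expectation of utility plus recorded payment is at most $W+\zeta$ in each round up to $N$. Afterwards, expected utility is at most $U^*\le W$. The deviator's normalized utility is thus at most
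$$W+\zeta-\frac{\mathbb EY_N}{1+T}\le W+\zeta+\epsilon+\frac S{1+T}\le W+\zeta+2\epsilon ,$$
where $Y_\infty$ denotes the limit of the balance.

(b) Let an individual apply, in each round $t$, the map $\varphi_t$ attaining her regret given the public history. Consider the transcript of roles, organizer's messages and models. Her deviation changes only the conditional law of each model, by relative entropy at most $\Delta^2/2$.

By the chain rule and Pinsker's inequality, the law of the transcript through round $t$ changes by at most $\Delta\sqrt t/2$ in total variation. Her gain in round $t$ is therefore at least her expected regret minus $\Delta\sqrt t/2$. Sum with weights $(1-\delta)\delta^{t-1}$, under which $t$ has mean $1+T$. Jensen's inequality and averaging over individuals complete the proof. ∎
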